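# Dense read-out layers in regression with many noisy outputs: a sharp lower bound for gradient training and loss of the separation from kernel methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep networks are often said to outperform kernel methods because they learn features. We ask how much of this advantage remains when the output is high-dimensional. We assume squared loss and isotropic Gaussian noise. The hidden layers are arbitrary, and the last layer is dense, isotropically initialized, and trained by (stochastic) gradient descent.

First, we prove a lower bound for *every individual target*. With $n$ samples and $d$ outputs, the risk of such a network is at least $1-(n+1)/d$ times that of one kernel ridge regression determined by the target. Second, if the outputs have bounded norm in a given reproducing kernel Hilbert space with bounded kernel and $d\ge n$, a closed-form estimate of that kernel matches every such network on every target, up to a factor $1+o(1)$ and an additive $O(\log^3n/n)$. Third, if the outputs range separately over any bounded class, the minimax risk of these networks is at least $1-O(n/d)$ times the *linear* minimax risk.

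Finally, we treat the infinite-dimensional input-output class of Nishimura & Suzuki (2024), for uniform inputs and smoothness above the continuity threshold. We find the exact minimax exponent of learners that have the symmetry of these networks. As the outputs decay more slowly, it moves from the optimal exponent to that of linear estimators.

## 1 INTRODUCTION

Image synthesis, speech conversion and surrogate models for differential equations all predict thousands of numbers from one input. Most statistical explanations of deep learning, by contrast, were developed for one response. Their central result is a separation. On classes with inhomogeneous smoothness, empirical risk minimization (ERM) over deep networks attains the minimax rate, whereas every linear estimator, including kernel ridge regression, is polynomially slower (Suzuki, 2019; Imaizumi & Fukumizu, 2019; Hayakawa & Suzuki, 2020). This phenomenon goes back to Donoho & Johnstone (1998).

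Okumoto & Suzuki (2022) and Takakura & Suzuki (2023) obtained dimension-free rates for infinite-dimensional inputs. Nishimura & Suzuki (2024) allowed the output to be infinite-dimensional as well. They showed that ERM over dilated convolutional neural networks (CNNs) with a fully connected head is minimax optimal on $\gamma$-smooth classes with integrability $p\ge2$, and they separated it from linear estimators. For $p<2$ their rate contains a loss $v=1/p-1/2$, and they asked whether networks can avoid it.

However, these results concern a sparsity-constrained global minimizer, and they compare it with a kernel chosen before the responses are seen. They leave open whether a *trained* network with many outputs can outperform a kernel method that also adapts to the data. With one output, the comparison with an adapted kernel is uninformative, since the rank-one kernel built from the target has risk $O(1/n)$. With many outputs, one kernel must serve all of them, and the comparison has a sharp answer.

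Several lines of research are close to ours. Invariance under rotations of the *input* gives lower bounds for fully connected networks (Ng, 2004; Li et al., 2021; Warmuth et al., 2021; Abbe & Boix-Adserà, 2022). We borrow this symmetrization and apply it to the output. For a single coefficient vector, linear shrinkage is known to be asymptotically optimal among equivariant estimators (Marchand, 1993; Dicker, 2016). Our main inequality is of van Trees type (Gill & Levit, 1995), and Wahl (2022) developed such inequalities on the orthogonal group for principal component analysis.

For many outputs, Lanthaler (2023) bounds the error of linear decoders in terms of their width, whereas our bound holds at every width. Shenouda et al. (2024) show that weight decay makes outputs share neurons, and Aitchison (2020) relates learned representations to the output Gram matrix in Bayesian linear networks. Reduced-rank estimators exploit the output spectrum up to unspecified or non-sharp constants (Bunea et al., 2011; Brogat-Motte et al., 2022). To our knowledge, none of these works compares all gradient-trained networks with a kernel method, target by target and with the exact constant.

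**Our contributions.** We study *dense learners*, the algorithms that commute with rotations of the output. They include every network whose last layer is dense, isotropically initialized and trained by gradient descent on the squared loss. The noise is isotropic Gaussian throughout.

1. We prove a non-asymptotic lower bound for every dense learner, target and input distribution (Theorem 2). When the outputs lie in a given reproducing kernel Hilbert space (RKHS) and are sufficiently many, one closed-form kernel estimator attains the bound up to a small remainder (Theorem 3 and Corollary 4).

2. When the outputs range separately over any bounded class and $d/n\to\infty$, the minimax risk of dense learners is asymptotically equal to the linear minimax risk (Theorem 6). Thus every scalar minimax separation on a bounded class is lost in this regime.

3. On the class of Nishimura & Suzuki (2024), with uniform inputs, polynomially growing smoothness, $p\le2$ and $a^\dagger>1/p$, we determine the minimax exponent of dense learners (Theorem 7). When the outputs decay slowly, the loss $v$ is unavoidable for them.

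## 2 PROBLEM SETTING AND NOTATIONS

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm O(d)$ for the orthogonal group. For a symmetric matrix $A$, its positive part is $A_+$.

**Problem setting.** We observe
$$y^{(i)}=f(x^{(i)})+\xi^{(i)},\qquad x^{(i)}\sim P,\quad \xi^{(i)}\sim\mathcal N(0,\sigma^2I_d),\qquad i=1,\dots,n,$$
where all inputs and noise vectors are independent and $\sigma>0$. The input space is arbitrary, and $f=(f_1,\dots,f_d)$ has components in $L^2(P)$. Let $x^n$ be the inputs. Let $Y$ and $F$ be the $d\times n$ matrices with columns $y^{(i)}$ and $f(x^{(i)})$. The risk per output is
$$R(\hat f,f)=\frac1d\sum_{j=1}^d\mathbb E\|\hat f_j-f_j\|_P^2,$$
where $\|\cdot\|_P$ is the $L^2(P)$ norm. Its empirical version is $\|\cdot\|_n$. Theorem 7 treats $d=\infty$ with the summed loss.

**Notations.** The following quantities describe the target.

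**Definition 1** (Output kernel). Let $k_f(x,x')=\langle f(x),f(x')\rangle/d$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E[f(X)f(X)^\top]/d$. We set
$$\phi(t)=\frac{\sigma^2t}{\sigma^2+nt},\qquad \rho_n(f)=\sum_{j=1}^d\phi(\lambda_j).$$

Kernel ridge regression with kernel $k_f$ and ridge $\sigma^2$ predicts $Yw$ at $x$, where $w$ attains the minimum in
$$V_f(x):=\min_{w\in\mathbb R^n}\Big\{\frac{\|Fw-f(x)\|^2}{d}+\sigma^2\|w\|^2\Big\}=\frac1d f(x)^\top\Big(I+\frac{FF^\top}{d\sigma^2}\Big)^{-1}f(x).\tag{1}$$
Thus $V_f(x)$ is its risk at $x$ given $x^n$. With $K=F^\top F/d$, its number of degrees of freedom is $\mathrm{df}=\operatorname{tr}K(K+\sigma^2I)^{-1}\le n$. Convexity of the matrix inverse gives
$$\mathbb EV_f(X)\ge\rho_n(f),\tag{2}$$
which is the learning curve bound of Opper & Vivarelli (1999).

Next we recall the $\gamma$-smooth spaces on $[0,1]^\infty$ with the uniform measure. For a finitely supported integer sequence $l$, let $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$. The factors are $\sqrt2\cos(2\pi|l_i|x_i)$, $1$ and $\sqrt2\sin(2\pi l_ix_i)$ for negative, zero and positive $l_i$. For a finitely supported sequence $s$ of nonnegative integers, put $|s|=\sum_is_i$ and $J(s)=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\ \forall i\}$. Let $\delta_s$ be the orthogonal projection onto the span of $\{\psi_l:l\in J(s)\}$, which we call block $s$.

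**Definition 2** ($\gamma$-smooth space). The ball $U(\mathcal F^\gamma_{p,q})$ consists of those $g\in L^2$ for which $(2^{\gamma(s)}\|\delta_sg\|_p)_s$ has $\ell^q$ norm at most one. Given positive numbers $a_i$:

- *mixed smoothness* means $\gamma(s)=\sum_ia_is_i$, and then $a^\dagger=\min_ia_i$;
- *anisotropic smoothness* means $\gamma(s)=\max_ia_is_i$, and then $a^\dagger=(\sum_ia_i^{-1})^{-1}$.

**Assumptions.** Theorems 2 and 6 need neither of the following assumptions.

**Assumption 3.** We are given a kernel $k_0$ with $k_0(x,x)\le1$ and separable RKHS $\mathcal H$, and the target satisfies $\frac1d\sum_j\|f_j\|_{\mathcal H}^2\le B^2$.

Let $\varphi(x)=k_0(x,\cdot)$ and $\Sigma_0=\mathbb E[\varphi(X)\otimes\varphi(X)]$. For $\tau>0$, we put
$$\kappa(\tau)=\sup_x\langle\varphi(x),(\Sigma_0+\tau)^{-1}\varphi(x)\rangle_{\mathcal H}\le1/\tau .$$

**Assumption 4.** The distribution $P$ is uniform on $[0,1]^\infty$. The smoothness is mixed or anisotropic, with $a_i=\Omega(i^\eta)$ for some $\eta>1$. Moreover $1\le p\le2$, $q\ge1$ and $a^\dagger>1/p$. We write $v=1/p-1/2$.

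## 3 ESTIMATION ERROR OF NETWORKS WITH A DENSE READ-OUT

We first isolate the property of gradient training that the analysis uses.

**Definition 5** (Dense learner). A possibly randomized estimator $\hat f=\mathcal A(x^n,Y)$ is *dense* if $\mathcal A(x^n,OY)$ and $O\mathcal A(x^n,Y)$ have the same law for all $x^n$, $Y$ and $O\in\mathrm O(d)$.

Consider a network $x\mapsto W\Phi_\vartheta(x)$. The feature map $\Phi_\vartheta$ is arbitrary. For example, it may be a dilated CNN followed by fully connected layers, with one constant feature for the bias. Let $L_t$ be the squared loss on the $t$-th minibatch, where minibatches are chosen independently of $Y$ and of the parameters.

**Proposition 1** (Gradient training is dense). Suppose that $W_0,\vartheta_0$ and the data are independent, and that $OW_0$ has the law of $W_0$ for every $O\in\mathrm O(d)$. Let $\vartheta$ be updated by any rule based on its past values, its gradients, the loss values and independent randomness. Let
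$$W_{t+1}=\sum_{t'\le t}\big(\alpha_{t,t'}W_{t'}+\beta_{t,t'}\nabla_WL_{t'}(W_{t'},\vartheta_{t'})\big)+\nu_tG_t ,$$
where the $G_t$ are independent standard Gaussian matrices. The scalar coefficients and the stopping time may depend on past loss values. Then the trained network is a dense learner.

This covers Gaussian or zero initialization, momentum, weight decay, Langevin noise and early stopping. Depth, width, step size and training time are unrestricted. The hidden layers may be trained by Adam, and they may even have been pretrained with knowledge of $f$.

### 3.1 LOWER BOUND FOR EVERY TARGET

**Theorem 2** (Estimation error of dense learners). Every dense learner satisfies the following for all $f$, $P$, $n$ and $d$.

(i) For every design $x^n$ and test point $x$,
$$\frac1d\,\mathbb E\big[\|\hat f(x)-f(x)\|^2\,\big|\,x^n\big]\ \ge\ \Big(1-\frac{\mathrm{df}+1}{d}\Big)V_f(x).$$

(ii) After averaging over the design and the test point,
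$$R(\hat f,f)\ \ge\ \max\Big\{1-\frac{1+n\rho_n(f)/\sigma^2}{d},\ \frac{d-1}{2d}\Big\}\,\rho_n(f).$$

There is no supremum over targets in this theorem. Since $\mathrm{df}\le n$, part (i) gives the factor $1-(n+1)/d$. Kernel ridge regression with a fixed kernel is itself dense, so the bound is sharp whenever $\mathrm{df}+1\ll d$. Part (ii) gives $R\ge\rho_n(f)/4$ for every $d\ge2$.

The intuition is that a dense learner has the same risk on $f$ as on a random rotation of $f$. When $d$ is large, the rotated outputs resemble independent Gaussian processes with covariance $k_f$, and for those the Bayes estimator is kernel ridge regression.

### 3.2 A KERNEL METHOD THAT ATTAINS THE BOUND

The kernel $k_f$ is unknown, but each output carries information about it. Fix $\tau>0$ and $D\ge\max\{\kappa(\tau),\log n\}$, and put
$$\varepsilon=10\big(\sqrt{D/d}+\sqrt{D\log n/n}\big),\qquad\tilde\sigma^2=(1+\varepsilon)\sigma^2 .$$
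Let $K_0$ be the Gram matrix of $k_0$ on $x^n$. Let the columns of $\Pi\in\mathbb R^{n\times m}$ be its orthonormal eigenvectors with eigenvalue at least $n\tau$. Define
$$w(x)=\Pi^\top K_0^{+}\big(k_0(x^{(i)},x)\big)_{i\le n},\qquad \hat G=\frac{\Pi^\top Y^\top Y\Pi}{d},\qquad \hat k(x,x')=w(x)^\top(\hat G-\tilde\sigma^2I)_+\,w(x'),$$
where $K_0^+$ is the pseudoinverse.

The estimator $\hat f_{\rm ker}$ is kernel ridge regression with kernel $\hat k$ and ridge $\tilde\sigma^2$, followed by projection onto the Euclidean ball of radius $B\sqrt d$. It is a dense learner, and it requires two eigendecompositions. It combines the matrix shrinkage of Efron & Morris (1972), the inflated threshold of Cavalier & Tsybakov (2001), and a kernel extension as in Schwaighofer et al. (2004).

**Theorem 3** (Estimation error of the learned kernel). Under Assumption 3, if $n\ge2$ and $\varepsilon\le1/10$, then, for an absolute constant $C$,
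$$\sqrt{R(\hat f_{\rm ker},f)}\ \le\ (1+C\varepsilon)\sqrt{\rho_n(f)}+CB\big(\sqrt\tau+1/n\big).$$

The smoothness of the target enters only the remainder. Combining the two theorems yields our main comparison.

**Corollary 4** (Optimality for each target). Fix $B$ and $\sigma$, suppose Assumption 3, and let $n\to\infty$. For suitable $\tau$ and $D$, the following hold uniformly over targets and dense learners $\hat f$.

(i) For every $P$ and $d\ge n$,
$$R(\hat f_{\rm ker},f)\le(1+o(1))\,R(\hat f,f)+O(\log^3n/n).$$

(ii) Suppose that $\kappa(\tau)\le C_0\tau^{-\beta}$ for all $\tau$, with $0<\beta<1$. Suppose also that $d\ge n^{\beta'}$ for a fixed $\beta'>\beta$, and that $\frac1d\sum_j\|f_j\|_P^2$ is bounded away from zero. Then
$$R(\hat f_{\rm ker},f)=(1+o(1))\,\rho_n(f)=(1+o(1))\inf_{\hat f:\,\rm dense}R(\hat f,f).$$

The infimum in (ii) allows a different architecture for each target, while $\hat f_{\rm ker}$ is one estimator. The condition on $\kappa$ holds for infinite-dimensional inputs, even when the important coordinates are unknown.

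**Proposition 5** ($\gamma$-smooth outputs). Let $P$ be uniform on $[0,1]^\infty$, and suppose one of the following.

(i) Assumption 4 holds, every output lies in $U(\mathcal F^\gamma_{p,q})$, and $b=a^\dagger-v$.

(ii) For some $b>1/2$, every output lies in $U(\mathcal F^\gamma_{2,2})$ for an unknown mixed smoothness with $a_i\ge b\max\{1,\log_2i\}$.

Then, for each $\beta\in(1/(2b),1)$, Assumption 3 holds with $\kappa(\tau)\le C_0\tau^{-\beta}$. Here $k_0$, $B$ and $C_0$ do not depend on $d$ or $f$.

In particular, many outputs can help. If they span a space of bounded dimension, then $\rho_n(f)=O(1/n)$, and Corollary 4(ii) gives a parametric rate for nonparametric features. What the corollary shows is that a closed-form kernel method already obtains all of this gain.

**Limitations.** Our proofs use the squared loss and isotropic Gaussian noise, and $\hat f_{\rm ker}$ uses $\sigma$ and $B$. The lower bound does not cover Adam on the *last* layer, entrywise sparsity constraints or clipping, or weight sharing across outputs. Hence it does not apply to the constrained ERM of Nishimura & Suzuki (2024). Corollary 4 treats $B$ as fixed, so networks may retain an advantage on shared features whose RKHS norm is very large or infinite. Finally, we do not prove that gradient descent attains $\rho_n(f)$ without knowledge of $f$.

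## 4 COMPARISON WITH LINEAR ESTIMATORS

An estimator is *linear* if $\hat f_j(x)=\sum_iy_j^{(i)}w_{j,i}(x;x^n)$ with square-integrable weights. For a class $\mathcal F$ of scalar functions, let $R_{\rm lin}(\mathcal F)$ be the minimax risk of linear estimators with one output.

**Theorem 6** (Collapse to the linear minimax risk). Let $P$ be any distribution, and let $\mathcal F$ be any nonempty class of measurable functions bounded by $B$. For $d>n$,
$$\frac{1-(n+1)/d}{1+nB^2/(d\sigma^2)}\,R_{\rm lin}(\mathcal F)\ \le\ \inf_{\hat f:\,\rm dense}\ \sup_{f\in\mathcal F^d}R(\hat f,f)\ \le\ R_{\rm lin}(\mathcal F).$$

Estimating each output separately attains the scalar *nonlinear* minimax risk on $\mathcal F^d$. On the Besov and piecewise smooth classes cited in Section 1, that risk is polynomially smaller than $R_{\rm lin}(\mathcal F)$. Joint gradient training through a dense read-out therefore loses the whole separation when $d\gg n$, including the constant.

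We next turn to infinitely many outputs with decay. Let
$$\mathcal G_r=\big\{f=(f_j)_{j\ge1}:\ f_j\in U(\mathcal F^\gamma_{p,q}),\ \|f_j\|_2\le j^{-1/r}\big\}.$$
For $r<1$ this is the class of Nishimura & Suzuki (2024). The outputs are uniformly bounded under Assumption 4, by Proposition 5. As in their architecture, a dense learner now chooses a finite $d=d_n$, fits the first $d$ outputs, and predicts zero for the others.

**Theorem 7** (Minimax exponents for infinite-dimensional inputs and outputs). Under Assumption 4, for $0<r<2$,
$$\inf_{\hat f}\sup_{f\in\mathcal G_r}\sum_{j\ge1}\mathbb E\|\hat f_j-f_j\|_2^2=n^{-\frac{2-r}{2+\theta}+o(1)},$$
where $\theta$ depends on the range of the infimum as follows.

| Estimators | $\theta$ |
|---|---|
| all | $1/a^\dagger$ |
| dense | $\operatorname{median}\{1/a^\dagger,\ r,\ 1/(a^\dagger-v)\}$ |
| linear | $1/(a^\dagger-v)$ |

For $p<2$ there are three regimes.

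- If $r\le1/a^\dagger$, the symmetry does not affect the exponent.
- If $1/a^\dagger<r<1/(a^\dagger-v)$, the best dense rate is $n^{-(2-r)/(2+r)+o(1)}$, which does not involve the smoothness.
- If $r\ge1/(a^\dagger-v)$, dense learners have the exponent of linear estimators.

The last exponent equals $(2-r)(a^\dagger-v)/(2(a^\dagger-v)+1)$, the one in Theorem 3 of Nishimura & Suzuki (2024). This answers the question in their Remark 5 negatively for the networks of Proposition 1 whenever $r>1/a^\dagger$. In the last regime, no part of the loss $v$ can be removed. Our dense upper bound in the first two regimes uses exhaustive least squares, so we make no claim there about attainment by gradient descent.

**Remark 8** (Convolutional read-outs escape the bound). Let $P$ be uniform and $f_j(x)=g(x_j,\dots,x_{j+w-1})$ for a fixed bounded $g$ with mean zero. The output covariance is banded, so $\lambda_1\le(2w-1)\|g\|_2^2/d$, while $\sum_j\lambda_j=\|g\|_2^2$. By Theorem 2(ii), every dense learner has risk at least $(1-o(1))\|g\|_2^2$ as $d/n\to\infty$. This is the risk of predicting zero. Yet one input-output pair contains $\lfloor d/w\rfloor$ independent noisy evaluations of $g$. Hence any consistent scalar estimator, applied convolutionally, is consistent with $n=1$ as $d\to\infty$.

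## 5 CONCLUSION

Under squared loss and isotropic Gaussian noise, the spectrum of the output kernel limits every gradient-trained network with a dense read-out. With sufficiently many outputs in a given RKHS, a closed-form kernel method reaches this limit up to a small remainder. With sufficiently many unrelated outputs, the limit in the worst case is the linear minimax risk. In these regimes, a larger advantage over kernel methods requires a read-out or an optimizer that distinguishes output coordinates. Two directions remain open: (i) lower bounds for cross-entropy and anisotropic noise, and (ii) whether Adam on the read-out recovers the optimal exponent in Theorem 7.

## A PROOFS OF PROPOSITION 1 AND THEOREM 2

*Proof of Proposition 1.* Couple the runs on $Y$ and $OY$. In the second run, use $OW_0$ and $OG_t$, and keep all other randomness unchanged. This does not change the law of that run.

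The loss satisfies $L_t(OW,\vartheta;OY)=L_t(W,\vartheta;Y)$. Hence the loss values and $\vartheta$-gradients agree, and the $W$-gradient is multiplied by $O$. By induction, the second run has iterates $(OW_t,\vartheta_t)$ and the same stopping time. ∎

Theorem 2 rests on the following lemma, which is proved in A.1.

**Lemma 9** (Estimating a rotated vector). Let $O$ be Haar distributed on $\mathrm O(d)$, let $Z$ be a standard Gaussian $d\times n$ matrix, and let $\omega$ be a random element, all independent. Let $F=F(\omega)$ satisfy $\mathbb E[FF^\top]/(d\sigma^2)=\operatorname{diag}(\mu_1,\dots,\mu_d)$, and put $Y=OF+\sigma Z$. For every $u\in\mathbb R^d$ and every estimator $\hat u=\hat u(Y,\omega)$,
$$\mathbb E\|\hat u-Ou\|^2\ge\sum_{l=1}^dc_lu_l^2,\qquad c_l=\frac1d\sum_{j\ne l}\frac1{1+\mu_j+\mu_l}.$$

*Proof of Theorem 2.* Since $OZ$ has the law of $Z$, a dense learner has the same risk on $f$ and on $Of$, for each design and test point. We may therefore rotate $f$ to diagonalize a chosen second moment matrix, and then average the risk over a Haar rotation. Also, $1+\mu_j+\mu_l\le(1+\mu_j)(1+\mu_l)$ gives
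$$c_l\ \ge\ \frac1{1+\mu_l}\cdot\frac1d\Big(d-1-\sum_{j=1}^d\frac{\mu_j}{1+\mu_j}\Big).\tag{3}$$

(i) Fix the design and diagonalize $FF^\top$. Apply Lemma 9 with $u=f(x)$, where $\omega$ is the learner's random seed. The sum in (3) equals $\mathrm{df}$, and $\frac1d\sum_lu_l^2/(1+\mu_l)=V_f(x)$ by (1). This proves (i).

(ii) Diagonalize $\mathbb E[f(X)f(X)^\top]$, and let $\omega$ contain both the design and the seed. Then $\mu_j=n\lambda_j/\sigma^2$. Apply the lemma with $u=f(x)$ and integrate over $x$. Since $\|f_l\|_P^2=d\lambda_l$,
$$R(\hat f,f)\ge\sum_lc_l\lambda_l=\frac1d\sum_{j<l}\phi(\lambda_j+\lambda_l).$$
The sum in (3) now equals $n\rho_n(f)/\sigma^2$, which gives the first bound. The second follows from $\phi(\lambda_j+\lambda_l)\ge(\phi(\lambda_j)+\phi(\lambda_l))/2$. ∎

### A.1 PROOF OF LEMMA 9

We may assume $\mathbb E\|\hat u\|^2<\infty$. Let $o_1,\dots,o_d$ be the columns of $O$. For $j\neq l$, put $E_{jl}=e_je_l^\top-e_le_j^\top$, and let $\partial_{jl}$ denote the derivative along $t\mapsto Oe^{tE_{jl}}$ at $t=0$. Then
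$$\partial_{jl}o_j=-o_l,\qquad\partial_{jl}(Ou)=u_lo_j-u_jo_l .$$
Let $\mathsf p$ be the Gaussian density of $Y$ given $(O,\omega)$. Its logarithmic derivative is
$$\zeta_{jl}:=\partial_{jl}\log\mathsf p=\langle OE_{jl}F,Z\rangle/\sigma .$$
Given $O$, these variables are centered. For $l,l'\ne j$,
$$\mathbb E[\zeta_{jl}\zeta_{jl'}\mid O]=d\operatorname{tr}\big(E_{jl}\operatorname{diag}(\mu)E_{jl'}^\top\big)=d(\mu_j+\mu_l)\mathbf 1\{l=l'\}.$$

Define $\Psi_{jl}=\zeta_{jl}o_j-o_l$. For fixed $(Y,\omega)$,
$$\partial_{jl}\big[\langle\hat u-Ou,o_j\rangle\,\mathsf p\big]=\big[\langle\hat u-Ou,\Psi_{jl}\rangle-u_l\big]\mathsf p .$$
The left side integrates to zero over $O$, by invariance of Haar measure. Since $\hat u$ and $\Psi_{jl}$ are square-integrable, Fubini's theorem gives
$$\mathbb E\langle\hat u-Ou,\Psi_{jl}\rangle=u_l.\tag{4}$$
The columns of $O$ are orthonormal and the $\zeta_{jl}$ are centered, so
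$$\mathbb E\langle\Psi_{jl},\Psi_{j'l'}\rangle=\mathbf 1\{l=l'\}\big(1+\mathbf 1\{j=j'\}\,d(\mu_j+\mu_l)\big).\tag{5}$$

Put $m_{jl}=(1+\mu_j+\mu_l)^{-1}$ and $\Psi_l=\frac1d\sum_{j\ne l}m_{jl}\Psi_{jl}$. By (5), the $\Psi_l$ are orthogonal in $L^2$. Cauchy–Schwarz gives $c_l^2\le\frac1d\sum_{j\ne l}m_{jl}^2$, and therefore
$$\mathbb E\|\Psi_l\|^2=c_l^2+\frac1d\sum_{j\ne l}m_{jl}^2(\mu_j+\mu_l)\le c_l .$$
By (4), $\mathbb E\langle\hat u-Ou,\Psi_l\rangle=c_lu_l$. Consequently,
$$0\le\mathbb E\Big\|\hat u-Ou-\sum_lu_l\Psi_l\Big\|^2\le\mathbb E\|\hat u-Ou\|^2-\sum_lc_lu_l^2 .\qquad∎$$

## B PROOFS OF THEOREM 3 AND COROLLARY 4

We use two lemmas, proved in B.1 and B.2.

**Lemma 10** (Comparison of norms). Let $n\ge2$, $D\ge\max\{\kappa(\tau),\log n\}$ and $10\sqrt{D\log n/n}\le\varepsilon\le1/2$. With probability at least $1-Cn^{-2}$, all $g\in\mathcal H$ satisfy
$$\big|\|g\|_P^2-\|g\|_n^2\big|\le\varepsilon\big(\|g\|_P^2+\tau\|g\|_{\mathcal H}^2\big).\tag{6}$$

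**Lemma 11** (Matrix shrinkage). Let $K'\succeq0$ be an $m\times m$ matrix, and let $U\in\mathbb R^{d\times m}$ have orthonormal columns. Put $F'=\sqrt d\,UK'^{1/2}$ and $Y'=F'+\sigma Z'$. Suppose that
$$\|U^\top Z'\|/\sqrt d\le\varepsilon,\qquad\|Z'^\top Z'/d-I\|\le\varepsilon\le1/10 .$$
Let $\hat H$ be the function $t\mapsto(1-(1+\varepsilon)\sigma^2/t)_+$, with value zero at $t=0$, applied to $Y'^\top Y'/d$. Then
$$\frac1d\|Y'\hat H-F'\|_F^2\le(1+10\varepsilon)\,\sigma^2\operatorname{tr}K'(K'+\sigma^2I)^{-1}.$$

*Proof of Theorem 3.* Since $\|f(x)\|\le B\sqrt d$, the final projection does not increase the error, and it bounds the loss by $4B^2$. We may thus discard events of probability $O(n^{-2})$ and analyze the estimator before projection. Because $w(x^{(i)})=\Pi^\top e_i$, that estimator is
$$\tilde f(x)=Y\Pi\hat Hw(x),$$
with $\hat H$ as in Lemma 11 for $Y'=Y\Pi$.

*Reduction to the sample.* Work on the event (6). Let $\hat\Sigma_0$ be the empirical version of $\Sigma_0$, and let $\hat P$ be its spectral projection for the eigenvalues at least $\tau$. The coordinates of $w$ span the range of $\hat P$, and $(\hat Pf_j(x))_j=F\Pi w(x)$.

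Every $g$ in this range satisfies $\tau\|g\|_{\mathcal H}^2\le\|g\|_n^2$. Every $g$ in its orthogonal complement satisfies $\|g\|_n^2\le\tau\|g\|_{\mathcal H}^2$. With $\chi=(1+\varepsilon)/(1-\varepsilon)$, inequality (6) therefore gives
$$\frac1d\sum_j\|f_j-\hat Pf_j\|_P^2\le\chi\tau B^2,\qquad\frac1d\sum_j\|\tilde f_j-\hat Pf_j\|_P^2\le\frac{\chi}{nd}\|Y\Pi\hat H-F\Pi\|_F^2.\tag{7}$$
It also gives $\hat\Sigma_0+\tau\succeq(1-\varepsilon)(\Sigma_0+\tau)$. Hence
$$m\le2\operatorname{tr}\hat\Sigma_0(\hat\Sigma_0+\tau)^{-1}\le\frac{2\kappa(\tau)}{1-\varepsilon}\le4D\le d .$$

*Denoising.* Condition on the design, and write $F\Pi=\sqrt d\,UK'^{1/2}$ by polar decomposition. The matrix $Z'=(Y-F)\Pi/\sigma$ is standard Gaussian.

For a standard Gaussian $d'\times m$ matrix with $d'\ge m$, each of the bounds $s_{\max}\le\sqrt{d'}+\sqrt m+t$ and $s_{\min}\ge\sqrt{d'}-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply this to $Z'$ and $U^\top Z'$ with $t=2\sqrt D$. With probability at least $1-3n^{-2}$,
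$$\|U^\top Z'\|/\sqrt d\le6\sqrt{D/d},\qquad\|Z'^\top Z'/d-I\|\le9\sqrt{D/d},$$
so Lemma 11 applies. Since $F\Pi\Pi^\top F^\top\preceq FF^\top$,
$$\frac{\sigma^2}{n}\operatorname{tr}K'(K'+\sigma^2I)^{-1}\le\operatorname{tr}\phi\Big(\frac{FF^\top}{nd}\Big).$$
The right side has expectation at most $\rho_n(f)$, by concavity of $\phi$. Insert this in (7) and apply Minkowski's inequality. ∎

*Proof of Corollary 4.* The operator $\Sigma_0$ has at most $2\kappa(\tau)\le2D$ eigenvalues that are at least $\tau$. Projecting the outputs onto their eigenspace leaves an average squared error of at most $\tau B^2$. The Eckart–Young theorem gives $\sum_{j>2D}\lambda_j\le\tau B^2$. Since $\phi(t)\le\min\{t,\sigma^2/n\}$,
$$n\rho_n(f)/\sigma^2\le2D+n\tau B^2/\sigma^2.\tag{8}$$

For (i), take $\tau=\log^2n/n$ and $D=1/\tau$. Then $\varepsilon\to0$, and the right side of (8) is $o(d)$. Theorem 2(ii) gives $R(\hat f,f)\ge(1-o(1))\rho_n(f)$. Now square the bound of Theorem 3, using $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$ with $t=1/\log n$.

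For (ii), take $\tau=1/(n\log n)$ and $D=C_0\tau^{-\beta}$. Again $\varepsilon\to0$, and the right side of (8) is $o(d)$. Subadditivity gives $\rho_n(f)\ge\phi(\sum_j\lambda_j)\gtrsim1/n$. Thus the remainder in Theorem 3 is $o(\sqrt{\rho_n(f)})$. Since $\hat f_{\rm ker}$ is dense, Theorems 2 and 3 give both equalities. ∎

### B.1 PROOF OF LEMMA 10

We use the following inequality of Hsu et al. (2012). Suppose that i.i.d. centered symmetric matrices satisfy $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le s^2$ and $\operatorname{tr}\mathbb EX_i^2\le s^2k$. Then
$$\Big\|\frac1n\sum_iX_i\Big\|\le\sqrt{2s^2t/n}+\frac{bt}{3n}$$
with probability at least $1-2kt/(e^t-t-1)$. The bound does not involve the dimension, so it extends to $\mathcal H$ through finite-dimensional compressions.

Put $z_i=(\Sigma_0+\tau)^{-1/2}\varphi(x^{(i)})$ and $X_i=z_i\otimes z_i-\mathbb E[z_i\otimes z_i]$. Since $\|z_i\|^2\le D$ and $\mathbb E[z_i\otimes z_i]\preceq I$, we may take $b=s^2=k=D$. For $t=4\log n$, the deviation is at most $\varepsilon$. The failure probability is $O(n^{-2})$ because $D\log n\le n$. Testing the resulting operator inequality on $(\Sigma_0+\tau)^{1/2}g$ gives (6). ∎

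### B.2 PROOF OF LEMMA 11

Rescale so that $\sigma=1$. Write $S=K'^{1/2}$, $A=U^\top Z'/\sqrt d$, $\Delta=Z'^\top Z'/d-I$ and $G=Y'^\top Y'/d$. For $0\preceq H\preceq I$, put
$$L(H)=\frac1d\|Y'H-F'\|_F^2,\qquad\bar L(H)=\|S(I-H)\|_F^2+\|H\|_F^2 .$$
Expanding the square gives
$$L(H)=\bar L(H)+\operatorname{tr}\Delta H^2-2\operatorname{tr}A^\top S(I-H)H,$$
so $|L(H)-\bar L(H)|\le2\varepsilon\bar L(H)$.

The matrix $\hat H$ minimizes $\operatorname{tr}G(I-H)^2+2(1+\varepsilon)\operatorname{tr}H$ over $0\preceq H\preceq I$. Indeed, in an eigenbasis of $G$, off-diagonal entries can only increase this criterion, and the diagonal entries are optimized separately. Since $G=S^2+SA+A^\top S+I+\Delta$, the criterion equals, up to a constant,
$$L(H)+2\operatorname{tr}(\varepsilon I-\Delta)H-2\operatorname{tr}A^\top SH .$$

Let $H_*=K'(K'+I)^{-1}$ and $L_*=\bar L(H_*)=\operatorname{tr}H_*$. Compare the criterion at $\hat H$ and $H_*$, and use $0\preceq\varepsilon I-\Delta\preceq2\varepsilon I$. We obtain
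$$L(\hat H)\le(1+6\varepsilon)L_*+2\operatorname{tr}A^\top S(\hat H-H_*).$$
Because $H_*$ commutes with $S$,
$$S(\hat H-H_*)=(I-H_*)S\,\hat H-H_*\,S(I-\hat H).$$
By Cauchy–Schwarz, the trace norm of this matrix is at most $(L_*\bar L(\hat H))^{1/2}$. Hence
$$L(\hat H)\le(1+7\varepsilon)L_*+\varepsilon\bar L(\hat H)\le(1+7\varepsilon)L_*+\frac{\varepsilon}{1-2\varepsilon}L(\hat H).$$
For $\varepsilon\le1/10$, rearranging gives $L(\hat H)\le(1+10\varepsilon)L_*$. ∎

## C PROOF OF THEOREM 6

Applying one linear estimator to every output gives a dense learner. This proves the upper bound.

For the lower bound, a weight function $w\in L^2(P^{n+1};\mathbb R^n)$ has scalar risk
$$\ell(w,g)=\mathbb E\Big[\Big(g(X)-\sum_iw_ig(x^{(i)})\Big)^2+\sigma^2\|w\|^2\Big].$$
This is convex and continuous in $w$. Since $\ell(0,g)\le B^2$, it suffices to consider the weakly compact ball $\mathbb E\|w\|^2\le B^2/\sigma^2$. The minimax theorem (Sion, 1958) gives
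$$R_{\rm lin}(\mathcal F)=\sup_\pi\min_w\mathbb E_{g\sim\pi}\ell(w,g),\tag{9}$$
where $\pi$ ranges over the finitely supported distributions on $\mathcal F$.

Fix $\pi$, and draw $f_1,\dots,f_d$ independently from it. Condition on $(x^n,X)$. Put $t_j=f_j(X)$, and let $z_j\in\mathbb R^n$ be the $j$-th row of $F$. Let $w_*$ minimize $\mathbb E_\pi(t_1-\langle w,z_1\rangle)^2+\sigma^2\|w\|^2$, with minimum $\ell_*$. For the residuals $e_j=t_j-\langle w_*,z_j\rangle$, the normal equations give
$$\mathbb E_\pi[e_jz_j]=\sigma^2w_*,\qquad\mathbb E_\pi[e_jt_j]=\mathbb E_\pi e_j^2+\sigma^2\|w_*\|^2=\ell_* .$$

Let $M=I+FF^\top/(d\sigma^2)$ and $\alpha=1+nB^2/(d\sigma^2)$. Independence and $\|z_j\|^2\le nB^2$ imply
$$\frac1d\mathbb E_\pi[e^\top Me]=\mathbb E_\pi e_1^2+\frac{\mathbb E_\pi\|\sum_je_jz_j\|^2}{d^2\sigma^2}\le\alpha\,\mathbb E_\pi e_1^2+\sigma^2\|w_*\|^2\le\alpha\ell_* .$$
Now use (1) and the inequality $t^\top M^{-1}t\ge2e^\top t/\alpha-e^\top Me/\alpha^2$. They give $\mathbb E_\pi V_f(X)\ge\ell_*/\alpha$.

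The expectation of $\ell_*$ over $(x^n,X)$ is the inner minimum in (9). Apply Theorem 2(i) with $\mathrm{df}\le n$, average over $f$, and take the supremum over $\pi$. ∎

## D PROOFS OF PROPOSITION 5 AND THEOREM 7

In this section we abbreviate $a=a^\dagger$ and $U=U(\mathcal F^\gamma_{p,q})$.

### D.1 FREQUENCY BLOCKS

We first collect four facts under Assumption 4.

**(a) Counting.** Every $s$ satisfies $|s|\le\gamma(s)/a$. If $\gamma(s)\le T$, then $s$ is supported on the first $O(T^{1/\eta})$ coordinates and has entries $O(T)$. Hence there are $2^{o(T)}$ such blocks, and $\sum_s2^{-t\gamma(s)}<\infty$ for every $t>0$.

**(b) A large block.** Some $s$ has $\gamma(s)\le T$ and $|s|=T/a-o(T)$. In the mixed case, put $\lfloor T/a\rfloor$ on a least smooth coordinate. In the anisotropic case, take $s_i=\lfloor T/a_i\rfloor$.

**(c) Size of a block component.** We have $\sum_{l\in J(s)}\psi_l(x)^2=2^{|s|}$. Thus a function $g$ in block $s$ satisfies $\|g\|_\infty\le2^{|s|/2}\|g\|_2$. Together with $\|g\|_2^2\le\|g\|_\infty^{2-p}\|g\|_p^p$, this gives $\|g\|_2\le2^{v|s|}\|g\|_p$. Therefore
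$$\|\delta_sg\|_2\le2^{-(1-v/a)\gamma(s)}\qquad(g\in U).\tag{10}$$

**(d) A localized basis.** For $s_i\ge1$, let $m=2^{s_i-1}$. The real and imaginary parts of
$$\sqrt{2/m}\sum_{l=m}^{2m-1}e^{2\pi\mathrm il(x-t/m)},\qquad t=0,\dots,m-1,$$
form an orthonormal basis of the corresponding one-dimensional block. The geometric sum has modulus at most $\min\{m,1/(2\operatorname{dist}(x-t/m,\mathbb Z))\}$. Hence each basis function has $L^1$ norm at most $Cm^{-1/2}\log(2m)$, and the sum of their absolute values is at most $Cm^{1/2}\log(2m)$.

Tensor products give an orthonormal basis $\mathcal U_s$ of block $s$. When $\gamma(s)\le T$, the constants and logarithms multiply to $2^{o(T)}$ by (a). Interpolate between $L^1$ and $L^2$, using Hölder's inequality for the first bound below and Riesz–Thorin for the second:
$$\|u\|_p\le2^{-v|s|+o(T)}\quad(u\in\mathcal U_s),\qquad\Big(\sum_{u\in\mathcal U_s}|\langle g,u\rangle|^p\Big)^{1/p}\le2^{v|s|+o(T)}\|\delta_sg\|_p.\tag{11}$$

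### D.2 PROOF OF PROPOSITION 5

For weights $0<\nu_s\le1$, let
$$k_0(x,x')=c\sum_s\nu_s\sum_{l\in J(s)}\psi_l(x)\psi_l(x').$$
Suppose that $\sum_s2^{|s|}\nu_s^\beta<\infty$. Then we can choose $c>0$ so that $k_0(x,x)=1$, and
$$\kappa(\tau)=\sum_s2^{|s|}\frac{c\nu_s}{c\nu_s+\tau}\le C_0\tau^{-\beta},\qquad\|g\|_{\mathcal H}^2=\sum_s\frac{\|\delta_sg\|_2^2}{c\nu_s}.$$

In case (i), take $\nu_s=2^{-2t\gamma(s)}$ with $1/(2\beta a)<t<1-v/a$. The summability follows from (a), and the norm bound follows from (a) and (10).

In case (ii), take $\nu_s=2^{-2\sum_ia_i^*s_i}$ with $a_i^*=b\max\{1,\log_2i\}$. The norm bound follows from $a_i\ge a_i^*$. Moreover,
$$\sum_s2^{|s|}\nu_s^\beta=\prod_i\big(1-2^{1-2\beta a_i^*}\big)^{-1}<\infty,$$
because $2\beta b>1$. ∎

### D.3 PROOF OF THEOREM 7

Let $h\to0$ and $N=\lfloor h^{-r}\rfloor$. Then $Nh^2\asymp h^{2-r}$. In each case we show that this risk corresponds to the sample size $n=h^{-2-\theta+o(1)}$.

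**Lower bounds.** All our targets have $f_j\in U$ and $\|f_j\|_2=h$ for $j\le N$, and $f_j=0$ afterwards. They therefore belong to $\mathcal G_r$.

*All estimators.* Apply (b) with $2^{-T}=h$. The resulting block has dimension $M_0=h^{-1/a+o(1)}$. Since $\|\cdot\|_p\le\|\cdot\|_2$, every function $hM_0^{-1/2}\sum_{l\in J(s)}\pm\psi_l$ lies in $U$. Choose the signs separately for the $N$ outputs. Changing one sign gives Kullback–Leibler divergence $2nh^2/(M_0\sigma^2)$. Assouad's lemma yields risk $\gtrsim Nh^2$ when $nh^2\le M_0$. This is the lower bound with $\theta=1/a$.

For the other two bounds, use (b) and the first inequality of (11), with $T=(1-o(1))\log_2(1/h)/(1-v/a)$. They provide orthonormal functions $u_0,\dots,u_{M-1}$ such that
$$hu_t\in U,\qquad M=h^{-1/(a-v)+o(1)}.$$

*Linear estimators.* For each $j\le N$, average the risk of output $j$ over $f_j\in\{hu_t\}_t$. Apply (1) and (2) to the vector function $(hu_t)_{t<M}$, whose $M$ eigenvalues all equal $h^2/M$. The average risk is at least $h^2/(1+nh^2/(M\sigma^2))$. The total risk is thus $\gtrsim Nh^2$ when $nh^2\le M$, which gives $\theta=1/(a-v)$.

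*Dense learners.* Take $f_j=hu_{j\bmod M}$ for $j\le N$. If $d<N/2$, the omitted outputs cost at least $Nh^2/2$. Otherwise, the first $d$ outputs satisfy
$$d\sum_j\lambda_j\ge\frac{Nh^2}2,\qquad\lambda_1\le\frac{h^2\lceil d/M\rceil}{d}\le h^2\Big(\frac1M+\frac2N\Big).$$
By Theorem 2(ii), the total risk is at least
$$\frac{d\rho_n(f)}4\ge\frac{Nh^2}{8\big(1+nh^2(1/M+2/N)/\sigma^2\big)}.$$
This is $\gtrsim Nh^2$ when $nh^2\le\min\{M,N\}$. Together with the bound for all estimators, we obtain $\theta=\max\{1/a,\min\{r,1/(a-v)\}\}$, which is the stated median.

**Upper bounds.** We fit the first $d=N$ outputs. The others cost $\sum_{j>N}j^{-2/r}=O(h^{2-r})$. Put $T=\log_2(1/h)/(1-v/a)$. By (a) and (10), discarding the blocks with $\gamma(s)>T$ changes a function in $U$ by at most $h^{1-o(1)}$ in $L^2$.

*Linear estimators.* Estimate each retained coefficient by $\frac1n\sum_iy_j^{(i)}\psi_l(x^{(i)})$. Each estimate has variance $O(1/n)$, because $U$ is uniformly bounded. There are at most $h^{-1/(a-v)-o(1)}$ coefficients per output. This proves the upper bound with $\theta=1/(a-v)$. The same weights are used for all $d$ outputs, so this estimator is also dense.

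*A net of $U$.* We use the standard coefficient quantization for Besov balls. Expand the retained blocks in the bases $\mathcal U_s$, and round each coefficient toward zero to a multiple of $t=h^{1+1/(2a)}$. By (11), both the number of nonzero rounded coefficients and $t^{-2}$ times the squared rounding error are at most
$$h^{-o(1)}\sum_{\gamma(s)\le T}\min\big\{2^{\gamma(s)/a},\ t^{-p}2^{-p(1-v/a)\gamma(s)}\big\}\le h^{-1/a-o(1)}.$$
For the last step, use the first entry of the minimum when $2^{\gamma(s)}\le1/h$ and the second otherwise, together with $p(v+1/2)=1$.

The total error is therefore at most $h^{1-o(1)}$. Each nonzero coefficient needs $O(\log(1/h))$ bits for its position and value. After doubling the radius, we obtain an $h^{1-o(1)}$-net $\mathcal C\subset U$ in $L^2$ with $\log|\mathcal C|\le h^{-1/a-o(1)}$.

*Least squares.* Let $\mathcal S$ be a finite set of $\mathbb R^d$-valued functions. Suppose that the target and all members of $\mathcal S$ satisfy Assumption 3 for the kernel of Proposition 5(i). The usual Gaussian union bound for least squares over $\mathcal S$ gives
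$$\mathbb E\sum_j\|\hat f_j-f_j\|_n^2\lesssim\min_{g\in\mathcal S}\sum_j\|g_j-f_j\|_2^2+\frac{\sigma^2\log(2|\mathcal S|)}n .$$
Apply Lemma 10 with $\tau=1/n$, $D=C_0n^\beta$ and $\varepsilon=1/2$. On its exceptional event the total loss is $O(d)$. Hence
$$\mathbb E\sum_j\|\hat f_j-f_j\|_2^2\lesssim\min_{g\in\mathcal S}\sum_j\|g_j-f_j\|_2^2+\frac{\log(2|\mathcal S|)+d}n.\tag{12}$$

*All estimators.* Take $\mathcal S=\mathcal C^d$ in (12). The risk is at most $h^{-o(1)}d(h^2+h^{-1/a}/n)$, which gives $\theta=1/a$.

*Dense learners.* Let $\mathcal O\subset\mathrm O(d)$ be an $h$-net in operator norm with at most $(3/h)^{d^2}$ elements. Take $\mathcal S=\{Og:O\in\mathcal O,\ g\in\mathcal C^d\}$. Rotations preserve $\sum_j\|g_j\|_{\mathcal H}^2$, so (12) applies to every rotation of the truncated target. For each of them it gives risk at most
$$h^{-o(1)}\,d\Big(h^2+\frac{h^{-1/a}+d}{n}\Big).$$

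Now draw a Haar matrix $O$, run this estimator on $OY$, and multiply its prediction by $O^\top$. The resulting learner is dense. Its risk is the average of the preceding risks over rotations, so it satisfies the same bound. This gives the upper bound with $\theta=\max\{1/a,r\}$.

When $1/(a-v)$ is smaller, use the linear estimator above instead. We obtain $\theta=\min\{\max\{1/a,r\},1/(a-v)\}$, which is again the median. ∎
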